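# Accumulating Knowledge Across Cohorts: Limits of Knowledge Integration Quantile Regression (KIQR) and an Efficient Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic evidence on obesity arrives one cohort at a time. Knowledge Integration Quantile Regression (KIQR) lets a new cohort borrow from an earlier study through a weighted check loss on that study's predictions. We ask how much is learned when $K$ cohorts of size $n$ do this in turn, each taking its predecessor's estimate as prior knowledge. With squared loss, prespecified weights reproduce the pooled analysis. We show that KIQR behaves differently. (1) With the exact check loss and a fixed set of genotype covariates, no prespecified weights bring the error below order $(n\log K)^{-1/2}$. This follows from a finite-sample bound for arbitrary designs. For median regression on genotype classes in large cohorts, the best chain is worth $(24/\pi^2+o(1))\log K$ cohorts. (2) Away from the median, accumulation stops. In the same model at quantile level $0.8$, any number of cohorts is worth at most $10/3$ cohorts. For nondecreasing weights, an error floor persists for every bounded design with an intercept, with or without Huber smoothing. (3) Making the smoothed prior term symmetric restores the large-cohort efficiency of pooling at every quantile level.

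**Keywords:** Anti-concentration; Check loss; Huber loss; Meta-analysis; Prior knowledge; Sequential estimation

## 1 Introduction

A single cohort is usually too small to determine genetic effects on the upper quantiles of body mass index, and individual records often cannot be shared. Published coefficients are easy to pass on. Wang, Lian, Yu, Zu and Zhang (2024) proposed KIQR to use such knowledge, as a flexible alternative to meta-analysis. The method treats the earlier study's predictions as additional responses and gives their check loss a weight $\zeta$.

The output of KIQR is itself a valid prior for the next cohort. Meta-analysis becomes more precise with every study added, so it is natural to ask whether a chain of KIQR analyses does too. The answer is yes for the unpenalized form of its mean-regression predecessor, the prior LASSO of Jiang, He and Zhang (2016). With a common design, the weights $\zeta_k=1-1/k$ give exactly the pooled least squares estimate.

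We study the question under favorable conditions: all cohorts share the same coefficients, and the relevant variables are known. We measure a chain by the number of pooled cohorts that would give the same mean squared error. In the large-cohort limit, for a model with an intercept and the best nondecreasing weights, this number grows as follows.

| | Exact check loss | Huber approximation |
|---|---|---|
| $\tau=1/2$ | $O(\log K)$ | $(1+o(1))K$ |
| $\tau\ne1/2$ | $O(1)$ | $O(1)$ |

There are two obstructions. The kink of the check loss makes a heavily weighted prior stay unchanged for most cohorts and jump for a few extreme ones. The asymmetry of the check loss moves the quantile being estimated, by an amount that grows with the weight. Smoothing removes only the first obstruction.

Renewable estimators pass on a quadratic summary of past data and attain pooled efficiency (Luo and Song, 2020; Jiang and Yu, 2022). Less is known about nonsmooth prior terms. Takada and Fujisawa (2020) penalize the $\ell_1$ distance to a previous estimate and characterize when that estimate is left unchanged. The closest result we know is due to Karpel, Evron, Meir and Soudry (2026). In a continual classification model, they analyze an $\ell_1$ penalty through a scalar recursion that projects onto random intervals. For every value of the penalty parameter, they obtain an error lower bound that decays only polylogarithmically in the number of tasks.

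A logarithmic obstruction for scalar recursions is therefore known. Our bound holds in finite samples, for every sequence of weights and every design, although the KIQR prior term generally does not separate across coordinates. In the separable case we find the exact order and constant at the median. To our knowledge, the error floor away from the median has no earlier counterpart.

Section 2 defines the chain, its large-cohort approximation and the correction. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Sequential Knowledge Integration Quantile Regression

### 2.1 Model

Cohort $k=1,\dots,K$ observes
$$y_{ki}=x_{ki}^\top\beta_0+\epsilon_{ki},\qquad i=1,\dots,n,\quad x_{ki}\in\mathbb R^s,$$
where the errors have conditional $\tau$-quantile zero. Put $\delta=2\tau-1$ and
$$h_{\gamma,\tau}(u)=\tfrac12\{g_\gamma(u)+\delta u\},\qquad 
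g_\gamma(u)=\begin{cases}u^2/(2\gamma),&|u|\le\gamma,\\ |u|-\gamma/2,&|u|>\gamma.\end{cases}$$
We set $g_0(u)=|u|$, so that $h_{0,\tau}$ is the check loss $\rho_\tau$. The *KIQR chain* is
$$\hat\beta_k\in\arg\min_\beta\Big\{(1-\zeta_k)\sum_{i=1}^n h_{\gamma,\tau}(y_{ki}-x_{ki}^\top\beta)+\zeta_k\sum_{i=1}^n h_{\gamma,\tau}(x_{ki}^\top\hat\beta_{k-1}-x_{ki}^\top\beta)\Big\},\tag{1}$$
with $\zeta_1=0$ and $\zeta_k\in[0,1)$. In case of ties, the first cohort reports an extreme point of its solution set. Each later cohort reports the solution nearest to $\hat\beta_{k-1}$.

We call the sequence of weights a *schedule*. It may depend on $K$, $n$ and the true distribution, but not on the observed responses.

Each step of (1) is the oracle estimator of Wang et al. (2024), with $s$ the size of the true support. Their Theorem 2 gives conditions under which the SCAD-penalized estimator equals this oracle.

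### 2.2 Approximation

For large cohorts with identically distributed covariates, choose coordinates in which $E xx^\top=I_s$, and put $\mu=Ex$. Let $f$ be the error density and $\sigma=\sqrt{\tau(1-\tau)}/f(0)$. The two terms of (1) are of comparable size when
$$\frac{\sqrt n\,\zeta_k}{2\sqrt{\tau(1-\tau)}}\to t_k\in[0,\infty),\qquad \frac{\sqrt n\,\gamma}{\sigma}\to\kappa\in[0,\infty).\tag{2}$$
Proposition 1 below shows that $\sqrt n(\hat\beta_k-\beta_0)/\sigma$ then converges to the *limit chain*
$$\theta_k=\arg\min_\theta\Big\{\tfrac12\|\theta-Z_k-\delta t_k\mu\|^2+t_kG(\theta-\theta_{k-1})\Big\},\qquad G(u)=Eg_\kappa(x^\top u).\tag{3}$$
Here the $Z_k$ are independent $N(0,I_s)$ vectors, $t_1=0$ and $\theta_1=Z_1$.

Pooling corresponds to the average $\bar Z_K$, whose mean squared error is $s/K$. We therefore define the *effective number of cohorts* as
$$N_K=\frac{s}{\inf_{t_2,\dots,t_K\ge0}E\|\theta_K\|^2}.$$
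The difference $\theta_K-\bar Z_K$ is unchanged by a common shift of the $Z_k$, so it is independent of $\bar Z_K$. Hence $N_K\le K$.

### 2.3 Correction

Comparing the terms linear in $m$ shows that, up to a quantity free of $m$,
$$(1-\zeta)h_{\gamma,\tau}(y-m)+\zeta h_{\gamma,\tau}(p-m)=(1-\zeta)h_{\gamma,\tau_\zeta}(y-m)+\zeta h_{\gamma,1/2}(p-m),$$
where $\tau_\zeta=(\tau-\zeta/2)/(1-\zeta)$. Thus KIQR fits the data at level $\tau_\zeta$ and penalizes distance from the prior symmetrically. For example, $\tau=0.8$ and $\zeta=0.25$ give $\tau_\zeta=0.9$.

This suggests the *corrected chain*, which uses $h_{\gamma,1/2}$ in the second sum of (1) and leaves the first sum unchanged. Its limit is (3) without the term $\delta t_k\mu$.

## 3 Theoretical Properties

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and let $z_\tau=\Phi^{-1}(\tau)$. Each result uses only the assumptions that it names.

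- **(A1)** The design matrices are fixed, have rank $s$, and have at most $n_0$ distinct rows each. The errors are independent, satisfy $P(\epsilon_{ki}\le0)=\tau$, and have densities bounded by $\bar f$.
- **(A2)** The pairs $(x_{ki},\epsilon_{ki})$ are independent copies of $(x,\epsilon)$. The vector $x$ is bounded and $Exx^\top=I_s$. The error is independent of $x$, has $\tau$-quantile zero, and has a density that is continuous and positive at zero.
- **(A3)** The vector $x$ takes exactly $s$ values, with probabilities $\pi_1\ge\dots\ge\pi_s>0$.

Assumption (A3) describes a model with one parameter per genotype class, such as one SNP with an intercept, an additive effect and a dominance effect.

**Theorem 1.** *Assume (A1) and $\gamma=0$. For $\eta\in(0,1)$, let $\ell=s\log(n_0+1)+\log(2K/\eta)$. For every $n$, $K$ and schedule,*
$$P\left\{\max_{k,i}\big|x_{ki}^\top(\hat\beta_K-\beta_0)\big|\le\frac{\eta\,\phi(|z_\tau|+1)}{8\bar f\sqrt{n\ell}}\right\}\le\eta .$$

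**Remark 1.** One can always take $n_0=n$, and for genotype covariates one can take $n_0=3^s$. In the latter case, with $s$ fixed, the error is at least of order $(n\log K)^{-1/2}$, compared with $(nK)^{-1/2}$ for pooling. If an ultra-high-dimensional penalized chain agrees with its oracle chain with probability $1-\eta'$, it obeys the same bound with $\eta+\eta'$ on the right.

The proof compares the probabilities of entering and leaving a small neighborhood of $\beta_0$, in the spirit of the finite-memory bounds of Hellman and Cover (1970). It uses the following lemma. The lemma is a multiplicative analogue of the bounds of Nazarov (2003) on Gaussian surface area and Kane (2014) on unions of coordinatewise monotone sets.

**Lemma 1.** *Let $\xi$ be Gaussian in $\mathbb R^n$ with identity covariance, and let $M=\max_{j\le m}M_j(\xi)$. Suppose each $M_j$ is 1-Lipschitz in the supremum norm and satisfies $M_j(z+be^{(j)})=M_j(z)+b$ for all $z,b$, where $e^{(j)}\in\{-1,1\}^n$. Then, for $b,\ell>0$ and $c\in\mathbb R$,*
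$$P(M>c+b)\ge \exp\{-b\sqrt{2n\ell}-nb^2/2\}\,\{P(M>c)-me^{-\ell}\}.$$

The remaining theorems concern the limit chain, which is justified by a standard argument.

**Proposition 1.** *Assume (A2) and (2), and fix $K$. As $n\to\infty$, the vectors $\sqrt n(\hat\beta_k-\beta_0)/\sigma$, $k\le K$, converge jointly in distribution to (3). The same holds for the corrected chain with $\delta$ replaced by zero in (3).*

**Theorem 2.** *Assume (A2) and $\kappa=0$.*

*(a) For every $\tau$, we have $N_K\le200\,s\{\sqrt s+\sqrt{2\log(4K)}\}^2$.*

*(b) If (A3) holds and $\tau=1/2$, then*
$$N_K=\Big(\frac{24}{\pi^2}+o(1)\Big)\log K\qquad(K\to\infty),$$
*whatever the class probabilities. Nondecreasing schedules attain this constant.*

Part (b) rests on an exact recursion. Let $H=\phi/\bar\Phi$ be the normal hazard function.

**Lemma 2.** *Assume (A2), (A3) and $\kappa=0$. There is an orthonormal basis in which, for each coordinate $j$, the tail $S_k(w)=P(\theta_{kj}>w)$ satisfies*
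$$S_k(w)=(1-a-b)S_{k-1}(w)+(a+b)\Pi_t(w).\tag{4}$$
*Here $t=t_k\sqrt{\pi_j}$, $v=w-\delta t$, $a=\bar\Phi(t+v)$, $b=\bar\Phi(t-v)$, $a+b\le1$, and*
$$\Pi_t(w)=\frac a{a+b}=\Big\{1+\exp\int_{t-v}^{t+v}H(u)\,du\Big\}^{-1}.$$

We next turn to levels other than the median. We say that the model *has an intercept* if $x^\top u=1$ almost surely for some $u$. In that case $u=\mu$ and $\|\mu\|=1$. The quantity $\mu^\top\theta_K$ is then the scaled error of the population-average fitted quantile. Its mean square is $1$ for one cohort and $1/K$ under pooling.

**Theorem 3.** *Assume (A2) and $\tau\ne1/2$.*

*(a) If the model has an intercept, then for every $\kappa\ge0$, every $K$ and every nondecreasing schedule,*
$$E(\mu^\top\theta_K)^2\ge\frac{(2\tau-1)^2}{25}.$$

*(b) If (A3) holds and $\kappa=0$, then, with no restriction on the schedule,*
$$N_K\le\frac2{|2\tau-1|}\qquad\text{for all }K.$$
*For equally likely classes, $\liminf_K N_K\ge\sqrt3/(\pi|2\tau-1|)$, so the dependence on $\tau$ has the right order.*

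**Remark 2.** The bound in (a) does not depend on the dimension, the design or the smoothing. At $\tau=0.8$, the main level in the obesity analysis of Wang et al. (2024), part (b) gives $N_K\le10/3$. This holds even though every cohort has the same true coefficients.

Part (a) uses the next lemma, which says that a step with a small weight forgets most of its prior. For convex $F$, write $\operatorname{prox}_F(z)=\arg\min_u\{\frac12\|u-z\|^2+F(u)\}$.

**Lemma 3.** *Assume (A2) and let $R(z)=z-\operatorname{prox}_{tG}(z)$. Then $R$ is odd and 1-Lipschitz. At almost every point, its Jacobian $J$ is symmetric with eigenvalues in $[0,1]$. For $Z\sim N(0,I_s)$ and all $u,w\in\mathbb R^s$,*
$$E\|J(Z+w)u\|^2\le0.8\,t\,\|u\|^2 .$$

Finally, removing both obstructions restores full efficiency.

**Theorem 4.** *Assume (A2) and $\kappa>0$. For every $\tau$, the corrected limit chain with $t_k=\kappa(k-1)$ satisfies*
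$$E\|\theta_K-\bar Z_K\|^2\le C/K^2,$$
*where $C$ depends only on $s$, $\kappa$ and the bound on $\|x\|$. In particular, the original chain at $\tau=1/2$ has $N_K/K\to1$.*

**Remark 3.** In the original units this schedule is $\zeta_k/(1-\zeta_k)=2f(0)\gamma(k-1)$. It gives the prior term the curvature of $k-1$ cohorts, which is the principle of renewable estimation (Luo and Song, 2020). The Huber approximation was introduced into KIQR for computation. Theorems 2 and 4 show that at the median it also changes the effective number of cohorts from $O(\log K)$ to $(1+o(1))K$.

## 4 Discussion

Consider large cohorts, a model with an intercept, and nondecreasing prespecified weights. Our results show that the original KIQR chain can match pooling if and only if $\tau=1/2$ and $\kappa>0$. At the upper quantiles of interest in obesity research, the prior term should therefore be both smoothed and symmetric.

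Some restriction on the weights is necessary. In the scalar chain with $\kappa=0$, a weight depending on both $k$ and $Z_k-\theta_{k-1}$ can reproduce the running mean.

Using the same data-driven rule in every cohort is not enough, however. Suppose $t_k$ is a fixed function of $Z_k-\theta_{k-1}$ and an independent, identically distributed randomization. Then so is the increment $\theta_k-\theta_{k-1}$. If that increment vanishes almost everywhere, the chain stays at $Z_1$. Otherwise there is $c\in(0,1)$ such that it has norm above $2c$ with probability at least $c$ whenever $\|\theta_{k-1}\|\le1$. This gives $P(\|\theta_k\|>c)\ge cP(\|\theta_{k-1}\|\le c)$, so $\theta_k$ cannot converge to zero in probability.

Three questions remain open here. We prove that the order $\log K$ is attained only under (A3). We do not claim that the dependence on $s$ in Theorems 1 and 2(a) is sharp. We also do not know whether Theorem 3(a) extends to nonmonotone schedules for general designs.

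# Supplementary Materials

## A Theoretical Proof

We use two standard facts.

- For a finite convex function $F$, the maps $\operatorname{prox}_F$, $I-\operatorname{prox}_F$ and $2\operatorname{prox}_F-I$ are 1-Lipschitz. The second is the gradient of a convex function, and $z-\operatorname{prox}_F(z)\in\partial F(\operatorname{prox}_F(z))$ (Moreau, 1965).
- The normal hazard satisfies $H(u)>u$ and $0<H'<1$ (Sampford, 1953). Consequently $H(u)-u$ is positive and decreasing, and $H(u)\le\max(u,0)+1$.

### A.1 Proof of Theorem 1

**Proof of Theorem 1.** Put
$$a=\frac{\eta}{8\sqrt{n\ell}}\le1,\qquad r=\frac{a\,\phi(|z_\tau|+1)}{\bar f},\qquad B=\Big\{\beta:\max_{k,i}|x_{ki}^\top(\beta-\beta_0)|\le r\Big\}.$$
Fix a cohort and omit its index from the data. Its estimate minimizes $L(\beta)+A(\beta-\hat\beta_{k-1})$, where
$$L(\beta)=\sum_i\rho_\tau(y_i-x_i^\top\beta),\qquad A(u)=\frac{\zeta_k}{1-\zeta_k}\sum_i\rho_\tau(-x_i^\top u).$$

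*Step 1: optimality conditions.* Let $L'(\beta;u)$ denote the one-sided directional derivative. Since $A$ is subadditive and positively homogeneous, optimality gives
$$L'(\hat\beta_k;u)+A(u)\ge0\quad\text{for all }u.\tag{5}$$
If $k=1$ or $\hat\beta_k\ne\hat\beta_{k-1}$, then also
$$-L'(\hat\beta_k;-u)+A(u)<0\quad\text{for some }u.\tag{6}$$

To see this for $k\ge2$, take $u=\hat\beta_k-\hat\beta_{k-1}$. The function $b\mapsto L(\hat\beta_{k-1}+bu)+bA(u)$ is convex and piecewise linear. By the rule for ties, its unique minimizer on $[0,1]$ is $1$. Its left derivative there is therefore negative, which is (6).

For $k=1$ we have $A=0$. Along any line through an extreme point of the solution set, one of the two directions leaves that set immediately. Piecewise linearity again gives (6).

*Step 2: reduction to a Gaussian vector.* Let $F_i$ be the distribution function of $\epsilon_i$, and put $\xi_i=\Phi^{-1}(F_i(\epsilon_i))-z_\tau$. Then $\xi$ is Gaussian with identity covariance.

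For a direction $u$, let $c_i=x_i^\top u$ and $e_i=\operatorname{sgn}(c_i)$, with $\operatorname{sgn}(0)=1$. With $v_i=x_i^\top(\hat\beta_k-\beta_0)$, direct differentiation gives
$$L'(\hat\beta_k;u)=\sum_i|c_i|\,1\{e_i\epsilon_i\le e_iv_i\}-\sum_i\rho_\tau(c_i).$$
The same formula with strict inequalities gives $-L'(\hat\beta_k;-u)$.

Suppose $\hat\beta_k\in B$. Then $|F_i(v_i)-\tau|\le\bar fr$, and hence $|\Phi^{-1}(F_i(v_i))-z_\tau|<a$. It follows that
$$e_i\xi_i\le-a\ \Rightarrow\ e_i\epsilon_i<e_iv_i,\qquad e_i\epsilon_i\le e_iv_i\ \Rightarrow\ e_i\xi_i\le a.$$
Define
$$D_u(\xi,b)=\sum_i|c_i|\,1\{e_i\xi_i\le b\}-\sum_i\rho_\tau(c_i)+A(u).$$
On the event $\hat\beta_k\in B$ we have shown that
$$D_u(\xi,-a)\le-L'(\hat\beta_k;-u)+A(u),\qquad L'(\hat\beta_k;u)+A(u)\le D_u(\xi,a).\tag{7}$$

For each sign vector $e$ that occurs, put
$$M_e(\xi)=\sup\{b:\ D_u(\xi,b)<0\text{ for some }u\text{ with sign vector }e\},\qquad M=\max_eM_e(\xi).$$
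Homogeneous halfspaces have VC dimension $s$, so Sauer's lemma bounds the number of sign vectors by $m=(n_0+1)^s$.

For large $b$ we have $D_u(\xi,b)\ge0$ for all $u$. For very negative $b$, the value of $D_u(\xi,b)$ does not depend on $\xi$. Hence each $M_e$ is either finite everywhere or identically $-\infty$, and we discard those of the latter kind. The rest satisfy the hypotheses of Lemma 1, because
$$D_u(\xi',b-\|\xi-\xi'\|_\infty)\le D_u(\xi,b),\qquad D_u(\xi+b'e,b+b')=D_u(\xi,b).$$
Finally, $D_u$ is a nondecreasing, right-continuous step function of $b$. Thus $M>b$ if and only if $D_u(\xi,b)<0$ for some $u$.

*Step 3: entering and leaving $B$.* If $M>a$, then (5) and (7) exclude $\hat\beta_k\in B$. If $M\le-a$, then (6) and (7) allow $\hat\beta_k\in B$ only when $k\ge2$ and $\hat\beta_k=\hat\beta_{k-1}$.

The variable $M$ is independent of earlier cohorts. With $p_k=P(\hat\beta_k\in B)$, $p_0=0$ and $\alpha=P(M>-a)$, we obtain
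$$p_k\le(1-\alpha)p_{k-1}+P(-a<M\le a).\tag{8}$$
Apply Lemma 1 with $c=-a$ and $b=2a$. Our choices give $2a\sqrt{2n\ell}+2na^2\le\eta/2$ and $me^{-\ell}=\eta/(2K)$. Therefore
$$p_k\le(1-\alpha)p_{k-1}+\alpha\,\frac\eta2+\frac\eta{2K}.$$
Although $\alpha$ varies with $k$, induction gives $p_k\le\eta/2+k\eta/(2K)$. Hence $p_K\le\eta$. $\square$

**Proof of Lemma 1.** Let $E_j$ be the set on which $M>c$ and $j$ is the smallest maximizing index. Translation by $be^{(j)}$ increases $M_j$ by exactly $b$ and every other $M_i$ by at most $b$. So $j$ is still the smallest maximizing index on $E_j+be^{(j)}$. These translated sets are therefore disjoint subsets of $\{M>c+b\}$.

Put $U_j=(\xi-E\xi)^\top e^{(j)}\sim N(0,n)$. Since $P(U_j>\sqrt{2n\ell})\le e^{-\ell}$,
$$P(\xi\in E_j+be^{(j)})=E\big[1\{\xi\in E_j\}e^{-bU_j-nb^2/2}\big]\ge e^{-b\sqrt{2n\ell}-nb^2/2}\{P(\xi\in E_j)-e^{-\ell}\}.$$
Summing over $j$ proves the lemma. $\square$

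### A.2 Proof of Proposition 1

**Proof of Proposition 1.** Fix a cohort. The usual expansion of the check loss (Koenker, 2005, Chapter 4) and the convexity lemma (Pollard, 1991) give, uniformly on compact sets of $(\theta,v)\in\mathbb R^s\times\mathbb R$,
$$\frac1{f(0)\sigma^2}\sum_i\Big\{\rho_\tau\Big(\epsilon_i-\frac{\sigma(x_i^\top\theta+v)}{\sqrt n}\Big)-\rho_\tau(\epsilon_i)\Big\}=\tfrac12E(x^\top\theta+v)^2-W_n^\top\theta-W_n'v+o_p(1).$$
Here
$$(W_n,W_n')=\frac1{\sqrt{n\tau(1-\tau)}}\sum_i(x_i,1)\,(\tau-1\{\epsilon_i<0\}),$$
and $W_n$ converges in distribution to $N(0,I_s)$.

For $U$ uniform on $[-1,1]$, we have $h_{\gamma,\tau}(u)=E\rho_\tau(u+\gamma U)-\gamma/4$. Average the expansion over $v=\sqrt n\gamma U/\sigma$. The terms linear in $v$ vanish.

Now divide (1) by $(1-\zeta_k)f(0)\sigma^2$ and put $\beta=\beta_0+\sigma\theta/\sqrt n$. Up to a term free of $\theta$, the data term is $\frac12\|\theta\|^2-W_n^\top\theta+o_p(1)$. If the rescaled prior is $\theta'$, the law of large numbers shows that the prior term converges to
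$$2t_kEh_{\kappa,\tau}(x^\top(\theta'-\theta))=t_kG(\theta-\theta')-\delta t_k\mu^\top(\theta-\theta'),$$
uniformly on compact sets of $(\theta,\theta')$. The last term is absent for the corrected chain.

The objectives are convex and their limit is strongly convex, so their minimizers converge. Independence of the cohorts and induction on $k$ finish the proof. $\square$

### A.3 Proof of Theorem 2

**Proof of Theorem 2.** *(a)* When $\kappa=0$, the function $G$ is a norm. Let $\mathcal D$ be its dual unit ball. By Moreau's decomposition, $\theta_k$ is the Euclidean projection of $\theta_{k-1}$ onto
$$\mathcal C_k=Z_k+\delta t_k\mu-t_k\mathcal D.$$
Put $\varrho=\sqrt s+\sqrt{2\log(4K)}$, $r=1/(10\varrho)$, $B=\{\|\theta\|<r\}$, and
$$M(z)=\max_{\|u\|=1}\{u^\top(z+\delta t_k\mu)-t_kG(u)\}.$$
If $M(Z_k)>r$, then $\mathcal C_k$ misses $B$. If $M(Z_k)\le-r$, then $B$ lies in the interior of $\mathcal C_k$, and an interior point is the projection only of itself. Hence (8) holds for $p_k=P(\theta_k\in B)$, with $a=r$.

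The function $M$ is convex and 1-Lipschitz. A maximizing $u$ at $z$ belongs to $\partial M(z)$ and satisfies $M(z+2ru)=M(z)+2r$. The map $T=\operatorname{prox}_{2rM}$ therefore sends $z+2ru$ to $z$, so the image of $\{M>r\}$ under $T$ contains $\{M>-r\}$.

The map $T$ is 1-Lipschitz and moves each point by at most $2r$. With $\phi_s$ the $N(0,I_s)$ density, the area formula gives
$$P\{M(Z_k)>-r,\ \|Z_k\|\le\varrho\}\le\int_{\{M(w)>r,\ \|Tw\|\le\varrho\}}\phi_s(Tw)\,dw\le e^{2r\varrho+2r^2}P\{M(Z_k)>r\}.$$
Here $2r\varrho+2r^2\le1/4$, and Gaussian concentration gives $P(\|Z_k\|>\varrho)\le1/(4K)$. Thus
$$p_k\le(1-\alpha)p_{k-1}+\frac\alpha4+\frac1{4K}.$$
It follows that $p_K\le1/2$, and so $E\|\theta_K\|^2\ge r^2/2=1/(200\varrho^2)$.

*(b)* Here $\delta=0$ and each coordinate has a symmetric law. We use
$$E\theta_{Kj}^2=4\int_0^\infty wS_K(w)\,dw,\qquad 4\int_0^\infty\frac{y\,dy}{1+e^{2y}}=\frac{\pi^2}{12}.\tag{9}$$
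Fix $\varepsilon\in(0,1)$.

For the lower bound on the error, put $t^*=\sqrt{2(1+\varepsilon)\log K}$ and $w=y/t^*$, with $y>0$ fixed. Every step of (4) with $t\le t^*$, including the first, has
$$\Pi_t(w)\ge\{1+e^{2w(t^*+w+1)}\}^{-1}.$$
A step with $t>t^*$ lowers the tail by at most $b\le\bar\Phi(t^*-w)$. By induction, for every schedule,
$$S_K(y/t^*)\ge\{1+e^{2w(t^*+w+1)}\}^{-1}-K\bar\Phi(t^*-w).$$
The right side tends to $(1+e^{2y})^{-1}$. Fatou's lemma and (9) give $E\theta_{Kj}^2\ge(1-o(1))\pi^2/(12t^{*2})$, uniformly over schedules.

For the upper bound, put $t_*=\sqrt{2(1-\varepsilon)\log K}$. Divide cohorts $2,\dots,K$ into $s$ consecutive blocks, each of length at least $K_0=\lfloor(K-1)/s\rfloor$. Use $t_k=t_*/\sqrt{\pi_j}$ in block $j$. This schedule is nondecreasing.

Consider coordinate $j$ and $w\ge0$. Since $H$ increases, $\Pi_t(w)\le\Pi_0(w)=\bar\Phi(w)$, so $S_k(w)\le\bar\Phi(w)$ throughout. From block $j$ onward we have $t\ge t_*$, and $H(u)>u$ gives $\Pi_t(w)\le(1+e^{2t_*w})^{-1}$. Within block $j$ we also have $b\ge\bar\Phi(t_*)$. Hence (4) yields
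$$S_K(w)\le(1+e^{2t_*w})^{-1}+e^{-K_0\bar\Phi(t_*)}\,\bar\Phi(w).$$
For large $K$, $K_0\bar\Phi(t_*)\ge K^{\varepsilon/2}$. By (9), $E\theta_{Kj}^2\le(1+o(1))\pi^2/(12t_*^2)$ for every $j$. Summing over $j$ and letting $\varepsilon\downarrow0$ completes the proof. $\square$

**Proof of Lemma 2.** Let $x^{(1)},\dots,x^{(s)}$ be the values of $x$. Since $Exx^\top=I_s$, the vectors $\sqrt{\pi_j}x^{(j)}$ are orthonormal. In this basis, $G(u)=\sum_j\sqrt{\pi_j}|u_j|$ and $\mu_j=\sqrt{\pi_j}$. Thus (3) projects $\theta_{k-1,j}$ onto the interval
$$[\,Z_{kj}+\delta t-t,\ Z_{kj}+\delta t+t\,].$$
This interval lies above $w$ with probability $a$ and below $w$ with probability $b$. In the remaining case, $\theta_{kj}>w$ exactly when $\theta_{k-1,j}>w$. Independence gives (4). The formula for $\Pi_t$ follows from $H=-(\log\bar\Phi)'$. $\square$

### A.4 Proof of Theorem 3

**Proof of Theorem 3.** Changing the signs of $\delta$ and of all the $Z_k$ changes the sign of the chain. We may therefore assume $\delta>0$.

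*(a)* For $v\in[-\delta,\delta]$, let $\theta_k^v$ be the chain (3) with $\delta$ replaced by $v$ and the same $Z_k$. With $R_k=I-\operatorname{prox}_{t_kG}$ and $Y_k=Z_k+vt_k\mu$,
$$\theta^v_k=Y_k-R_k(Y_k-\theta^v_{k-1}),\qquad R_1=0.$$
Put $V^v=\mu^\top\theta_K^v$ and $\varepsilon=\{E(V^\delta)^2\}^{1/2}$. The variable $V^v$ is Lipschitz in $(v,Z_1,\dots,Z_K)$, and $V^{-v}$ has the law of $-V^v$.

*Step 1: monotonicity in $v$.* Given the past, $Y_k-\theta_{k-1}^v$ has a density. So, for each $v$, the Jacobian $J_k$ of $R_k$ at this point exists almost surely. Define
$$q_j=\mu^\top J_K\cdots J_{j+1}\mu\quad(0\le j<K),\qquad q_K=1.$$
Then $q_j\le1$ by Lemma 3, and $q_0=0$ because $J_1=0$.

By the chain rule, the derivative of $V^v$ with respect to $Z_j$ in direction $\mu$ is $q_j-q_{j-1}$. Let $j(T)=\max\{j:t_j\le T\}$. Because the schedule is nondecreasing,
$$\frac{dV^v}{dv}=\sum_jt_j(q_j-q_{j-1})=\int_0^\infty(1-q_{j(T)})\,dT\ge0.\tag{10}$$
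By Fubini's theorem, almost surely (10) holds for almost every $v$. Hence $V^{-\delta}\le V^v\le V^\delta$, which gives $E(V^v)^2\le2\varepsilon^2$.

*Step 2: the influence of cohorts with small weights.* Fix $v$ and $T\in(0,1)$, and put $j=j(T)$. Suppose first that $j\ge2$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$E(q_j-q_{j-2})=E\{V^v\mu^\top(Z_j+Z_{j-1})\}\le2\varepsilon .$$
Both $t_j$ and $t_{j-1}$ are at most $T$. Two conditional applications of Lemma 3 give
$$Eq_{j-2}\le\{E\|J_jJ_{j-1}\mu\|^2\}^{1/2}\le0.8\,T.$$
If $j=1$, then $Eq_1=E(V^v\mu^\top Z_1)\le2\varepsilon$. In both cases, $Eq_{j(T)}\le2\varepsilon+0.8\,T$.

*Step 3: the bias.* We have $EV^0=0$, and the integrand in (10) is nonnegative. Therefore
$$\varepsilon\ge EV^\delta\ge\delta\int_0^1(1-2\varepsilon-0.8\,T)\,dT=\delta(0.6-2\varepsilon).$$
Thus $\varepsilon\ge0.6\,\delta/(1+2\delta)\ge\delta/5$.

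*(b)* Fix $w,t\ge0$, and put $v=w-\delta t$ and $y=w/\sqrt\delta$. We claim that
$$\int_{t-v}^{t+v}H(u)\,du\le\int_{-y}^yH(u)\,du.\tag{11}$$
There are three cases.

- If $v\le0$, the left side is nonpositive.
- If $v\ge t$, then $y-v-t=(1-\sqrt\delta)(v/\sqrt\delta-t)\ge0$. So $[t-v,t+v]\subset[-y,y]$.
- If $0<v<t$, then $y=v/\sqrt\delta+t\sqrt\delta\ge2\sqrt{tv}\ge2v$. Since $H(u)-u$ is positive and decreasing,
$$\int_{t-v}^{t+v}H=2tv+\int_{t-v}^{t+v}\{H(u)-u\}\,du\le\frac{y^2}2+\int_0^y\{H(u)-u\}\,du=\int_0^yH.$$

This proves (11), which says that $\Pi_t(w)\ge\bar\Phi(w/\sqrt\delta)$. By (4), $S_K(w)$ is a convex combination of values $\Pi_t(w)$. Hence, for every schedule and coordinate,
$$E\theta_{Kj}^2\ge\int_0^\infty2w\,\bar\Phi(w/\sqrt\delta)\,dw=\frac\delta2 .$$
This gives $N_K\le2/\delta$.

For equally likely classes, take $t_k=t\sqrt s$ for all $k\ge2$. By (4), $S_K(w)$ lies between $\bar\Phi(w)$ and $\Pi_t(w)$ and converges to the latter. The law with tail $\Pi_t$ is symmetric about $\delta t$, and $\Pi_t(\delta t+v)\le(1+e^{2tv})^{-1}$ for $v\ge0$. Dominated convergence and (9) give
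$$\lim_KE\theta_{Kj}^2\le\delta^2t^2+\frac{\pi^2}{12t^2}.$$
The minimum of the right side over $t>0$ is $\pi\delta/\sqrt3$. $\square$

**Proof of Lemma 3.** The map $R$ is odd because $G$ is even. It is the 1-Lipschitz gradient of a convex function, which gives the stated properties of $J$. Also,
$$|G(u)-G(u')|\le E|x^\top(u-u')|\le\|u-u'\|,$$
so $\|R\|\le t$ everywhere.

Take $\|u\|=1$. Along any line in direction $u$, the function $u^\top R$ is nondecreasing with total increase at most $2t$. Condition on the part of $Z$ orthogonal to $u$, and bound the remaining normal density by $\phi(0)$. This gives
$$E\|Ju\|^2\le E(u^\top Ju)\le2t\phi(0)\le0.8\,t.\qquad\square$$

### A.5 Proof of Theorem 4

**Proof of Theorem 4.** Put $W_k=Z_k-\theta_{k-1}$. The corrected limit chain satisfies
$$\theta_k=\theta_{k-1}+\operatorname{prox}_{t_kG}(W_k)=\tfrac12(Z_k+\theta_{k-1})+\tfrac12(2\operatorname{prox}_{t_kG}-I)(W_k).$$
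Changing $Z_k$ by $u$ and $\theta_{k-1}$ by $u'$ therefore changes $\theta_k$ by at most
$$\tfrac12\|u+u'\|+\tfrac12\|u-u'\|\le(\|u\|^2+\|u'\|^2)^{1/2}.$$
By induction, $\theta_k$ is an odd 1-Lipschitz function of $(Z_1,\dots,Z_k)$. Gaussian concentration, applied to each coordinate, bounds $\sup_kE\|W_k\|^8$ by a constant depending only on $s$.

Let $c=\kappa/\operatorname{ess\,sup}\|x\|$. For $\|u\|\le c$ we have $\nabla G(u)=u/\kappa$. Since $t_k=\kappa(k-1)$, the first-order condition gives $\operatorname{prox}_{t_kG}(W_k)=W_k/k$ whenever $\|W_k\|\le ck$. In all cases, $\|\operatorname{prox}_{t_kG}(W_k)\|\le\|W_k\|$. Hence, for $k\ge2$,
$$k\theta_k=(k-1)\theta_{k-1}+Z_k+\Delta_k,\qquad\|\Delta_k\|\le(k+1)\|W_k\|\,1\{\|W_k\|>ck\}.$$
It follows that
$$(E\|\Delta_k\|^2)^{1/2}\le(k+1)(ck)^{-3}(E\|W_k\|^8)^{1/2},$$
which is summable in $k$. Thus $K(\theta_K-\bar Z_K)=\sum_{k=2}^K\Delta_k$ is bounded in $L^2$, as claimed.

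At $\tau=1/2$ the original and corrected chains coincide. This schedule then gives $E\|\theta_K\|^2=(1+o(1))s/K$, and together with $N_K\le K$ we obtain $N_K/K\to1$. $\square$
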